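\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dist}{\operatorname{dist}}

\title{Two-term large-time asymptotic expansion of the value function for periodic optimal control problems with distant endpoints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a nonlinear optimal control problem in time $T$ whose data are periodic in a position variable of dimension $d$ and whose endpoints move apart at a velocity $\omega$. We assume that the cost is superlinear in the speed and that the value function is finite and continuous for large $T$. We prove that, for every $\omega$, the value is the sum of a linear function of $T$, an almost periodic function of $T$ and a term tending to zero. In particular, the bounded remainder in Burago's theorem on periodic Riemannian metrics is asymptotically almost periodic along every ray. For almost every $\omega$, the second term is almost periodic in space as well, and the expansion holds up to distance $\mathrm{o}(\sqrt T)$ from the ray. As an application, balls of a periodic Riemannian or sub-Riemannian metric have volume $aT^d+b(T)T^{d-1}+\mathrm{o}(T^{d-1})$, with $b$ almost periodic, for radii $T$ outside a set of density zero. In the plane no radius has to be excluded.
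\end{abstract}

\section{Introduction}

For Hamilton--Jacobi equations on a torus with a strictly convex Hamiltonian, the large-time behavior is known up to a vanishing error: after subtraction of a linear function of time, solutions converge (\cite{Fathi}, \cite{BS}). In optimal control, results of the same precision come from the \emph{turnpike property} (see the survey \cite{TZ}). Let $v(T,x,z)$ be the least cost of going from $x$ to $z$ in time $T$. A\v{s}kovi\'c, Tr\'elat and Zidani \cite{ATZ} proved that
\begin{equation}\label{eq:ATZ}
v(T,x,z)=T\bar v+v_f(x)+v_b(z)+\mathrm{o}(1)
\end{equation}
for nonlinear problems that are strictly dissipative at a controllable steady state. Here $v_f$ and $v_b$ are the costs of joining and of leaving that state. The linear quadratic case is treated in \cite{EKPZ} and \cite{ATZ2}.

\medskip
In \eqref{eq:ATZ} the endpoints do not move as $T$ grows. In long-range travel, the situation after which the turnpike is named, they are at a distance of order $T$. The basic model is a periodic medium crossed at a prescribed mean velocity $\omega$. The best regime is then usually not steady. It may be quasi-periodic or chaotic, or a mixture of several regimes none of which has velocity $\omega$. The convergence theorems on the torus do not apply, because they minimize over all lattice translates of the endpoint.

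\medskip
To our knowledge, the best general information in this situation is that the second term is bounded. Burago \cite{Burago} proved that a periodic metric on $\R^d$ satisfies
\begin{equation}\label{eq:Burago}
\dist(x,z)=\|z-x\|+\mathrm{O}(1),
\end{equation}
where $\|\cdot\|$ is the stable norm. Tran and Yu \cite{TY} used his method for action functionals, and thereby obtained the optimal rate in periodic homogenization of convex Hamilton--Jacobi equations. By \eqref{eq:Burago}, a ball of radius $T$ has volume $aT^d+\mathrm{O}(T^{d-1})$; the constant $a$ is the subject of \cite{BI}. More is known in two special cases. On smooth two-dimensional tori, minimal geodesics and Busemann functions are classified (\cite{Hedlund}, \cite{Bangert}). For virtually abelian groups and periodic graphs, the growth function is eventually a quasi-polynomial (\cite{Benson}, \cite{NSMN}); the proofs rest on the finiteness of the quotient graph.

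\medskip
In this paper we obtain the second term for every velocity and in every dimension, for periodic problems with a superlinear cost and a finite continuous value function. We show that
\[
v(T,x,z+T\omega)=T\bar v(\omega)+A_\omega(T,x,z)+\mathrm{o}(1),
\]
where $A_\omega$ is almost periodic in $T$ (Theorem \ref{thm1}). For almost every $\omega$, the second term is also almost periodic in the transverse directions, and the expansion holds up to distance $\mathrm{o}(\sqrt T)$ from the ray (Theorem \ref{thm2}). For continuous minimum time functions in the plane and almost every direction, it takes the form $v_f(x)+v_b(z)$ of \eqref{eq:ATZ} (Theorem \ref{thm3}). Under a doubling condition we also obtain the second term in the volume of reachable sets, outside a set of times of density zero (Theorem \ref{thm4}). Examples show that, in the class considered, the oscillations do occur, the scale $\sqrt T$ is sharp, the planar formula fails in dimension three, and the exceptional times cannot be removed.

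\medskip
The proofs use no description of the optimal regime. Following Burago, we cut out of a long trajectory a bounded number of subarcs that carry a given fraction of its duration and of its displacement. Burago reconnects such subarcs at a bounded cost, which loses the term of order one. We instead \emph{exchange} them for other subarcs with the same endpoints modulo the lattice, so that nothing has to be reconnected. The values of the auxiliary problems with several arcs form a compact family, and this compactness produces the almost periods.

\section{Setting of the problem}

Let $d\geqslant1$ and let $M$ be a closed connected Riemannian manifold, possibly a point. The state space is $X=\R^d\times M$. We call $\Pi y\in\R^d$, the first component of $y$, its \emph{position}. For $r\in\R^d$, the translate of $y$ by $r$ is written $y+r$. We consider the control system
\begin{equation}\label{eq:sys}
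\dot y(t)=f(y(t),u(t)),\qquad u(t)\in\Omega,
\end{equation}
where $\Omega$ is a subset of a Euclidean space, and a running cost $f^0(y,u)$. An \emph{arc} is a solution $(y,u)$ of \eqref{eq:sys} on a compact interval, with $y$ absolutely continuous, $u$ measurable, and finite cost. Its \emph{displacement} is its final position minus its initial position. The value function is
\begin{equation}\label{eq:value}
v(T,x,z):=\inf\Big\{\int_0^Tf^0(y,u)\,dt\ \Big|\ y(0)=x,\ y(T)=z\Big\},
\end{equation}
the infimum being taken over arcs. We do not need it to be attained.

The role of the static value is played by
\begin{equation}\label{eq:vbar}
\bar v(\omega):=\lim_{T\to+\infty}\frac1T\,v(T,x,x+T\omega),\qquad\omega\in\R^d.
\end{equation}
This limit exists, does not depend on $x$ and is convex in $\omega$ (Lemma \ref{lem:first}). Given $\omega$ and a subgradient $p\in\partial\bar v(\omega)$, the \emph{shifted cost} of an arc is the integral of
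\begin{equation}\label{eq:shift}
w(y,u):=f^0(y,u)-\bar v(\omega)-p\cdot\big(\Pi f(y,u)-\omega\big),
\end{equation}
where $\Pi f$ is the $\R^d$ component of $f$.

\medskip
We also consider the minimum time $\tau(x,z)$ needed to steer \eqref{eq:sys} from $x$ to $z$, and the reachable sets
\[
\mathcal R_T(x):=\{z\in X\mid\tau(x,z)\leqslant T\}.
\]
We set $\bar\tau(\xi):=\lim_{T\to+\infty}\tau(x,x+T\xi)/T$ and $S:=\{\bar\tau=1\}$. We denote by $\nu$ the measure on $S$ for which $d\xi=t^{d-1}dt\,d\nu(\omega)$ when $\xi=t\omega$.

\begin{remark}\label{rem:ap}
Almost periodicity is always meant in the uniform sense of Bohr: the function is continuous and, for every $\eta>0$, the translations that change it by at most $\eta$ form a relatively dense set. Equivalently, its translates are relatively compact for uniform convergence. Such a function is a uniform limit of trigonometric polynomials and has a mean value. The mean is positive if the function is nonnegative and not identically zero (see \cite{Cord}). Consequently, for an almost periodic $b$ on $\R$, the upper limit of $|b|$ at $+\infty$ along any set of density one is $\sup|b|$. The almost periodic terms in our expansions are therefore unique.
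\end{remark}

\section{Assumptions}

\noindent\textit{\textbf{Assumptions for the problem in fixed time}}:
\vspace{0.2cm}

\noindent $(A_1)$: (\textit{Periodicity}): The maps $f$ and $f^0$ are continuous, and invariant under $y\mapsto y+k$ for $k\in\Z^d$.
\vspace{0.2cm}

\noindent $(A_2)$: (\textit{Superlinearity}): For every $c\geqslant0$, the function $f^0-c\,|\Pi f|$ is bounded below on $X\times\Omega$.
\vspace{0.2cm}

\noindent $(A_3)$: (\textit{Controllability}): For some $T_0>0$, the function $v$ is finite and continuous on $[T_0,+\infty)\times X\times X$.
\vspace{0.3cm}

\noindent\textit{\textbf{Assumptions for the minimum time problem}}:
\vspace{0.2cm}

\noindent $(A_4)$: (\textit{Periodicity and controllability}): The set $\Omega$ is compact, $f$ is continuous and $\Z^d$-periodic, and $\tau$ is finite and continuous on $X\times X$.
\vspace{0.2cm}

\noindent $(A_5)$: (\textit{Doubling}): There is $L\geqslant1$ with $\tau(x,z)\leqslant L\tau(z,x)$ for all $x,z$, and the volume of $X$ is locally doubling for the distance $\delta(x,z):=\max(\tau(x,z),\tau(z,x))$.

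\section{Comments}

Assumptions $(A_1)$--$(A_3)$ hold for periodic Tonelli Lagrangians, with $f(y,u)=u$, and for periodic sub-Riemannian energies. A drift is allowed; see \cite{AL} for conditions ensuring continuity of the value for control-affine systems. We assume no convexity, no uniqueness and no strict dissipativity. On the other hand, periodicity and global controllability are not required in \cite{ATZ}, so our results do not contain \eqref{eq:ATZ}. By a change of the unit of time, we take $T_0=1$.

\medskip
Assumptions $(A_4)$ and $(A_5)$ hold for continuous periodic Riemannian metrics. More generally, $(A_5)$ follows from $(A_4)$ when $\tau$ is Lipschitz. Both also hold for smooth periodic bracket generating sub-Riemannian metrics, by the doubling estimate of \cite{NSW}.

\medskip
The minimum time problem is a special case of \eqref{eq:value}. Under $(A_4)$, add a scalar control $u_0\geqslant0$ and take the dynamics $u_0f(y,u)$ with running cost $u_0^2$. A change of time and the Cauchy--Schwarz inequality give
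\begin{equation}\label{eq:energy}
v(T,x,z)=\frac{\tau(x,z)^2}{T},\qquad\bar v=\bar\tau^2,
\end{equation}
and $(A_1)$--$(A_3)$ are satisfied. Thus $\bar\tau$ is well defined. It is a norm, possibly not symmetric, and Lemma \ref{lem:first} below gives
\begin{equation}\label{eq:taubound}
|\tau(x,z)-\bar\tau(\Pi z-\Pi x)|\leqslant C.
\end{equation}

\section{Main results}

\begin{theorem}\label{thm1}
Assume $(A_1)$--$(A_3)$. For every $\omega\in\R^d$ there is a continuous function $A_\omega$ on $\R\times X\times X$, almost periodic in its first variable, such that
\begin{equation}\label{eq:main1}
v(T,x,z+T\omega)=T\bar v(\omega)+A_\omega(T,x,z)+\mathrm{o}(1)
\end{equation}
as $T\to+\infty$. The almost periodicity and the remainder are uniform for $(x,z)$ in compact sets.
\end{theorem}

\begin{theorem}\label{thm2}
Assume $(A_1)$--$(A_3)$. For almost every $\omega\in\R^d$ there is a bounded continuous function $V_\omega$ on $\R\times X\times X$ such that
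\begin{equation}\label{eq:main2}
v(T,x,z)=T\,\bar v\Big(\frac{\Pi z-\Pi x}{T}\Big)+V_\omega(T,x,z)+\mathrm{o}(1)
\end{equation}
whenever $T\to+\infty$ and $\Pi z-\Pi x=T\omega+\mathrm{o}(\sqrt T)$. One has $V_\omega(T,x+k,z+k)=V_\omega(T,x,z)$ for $k\in\Z^d$, and $(T,r)\mapsto V_\omega(T,x,z+r)$ is almost periodic on $\R^{1+d}$, uniformly in $(x,z)$.
\end{theorem}

\begin{theorem}\label{thm3}
Assume $(A_4)$ and $X=\R^2$. For $\nu$-almost every $\omega\in S$ there are continuous $\Z^2$-periodic functions $v_f$ and $v_b$, depending on $\omega$, such that
\begin{equation}\label{eq:main3}
\tau(x,z)=\bar\tau(z-x)+v_f(x)+v_b(z)+\mathrm{o}(1)
\end{equation}
whenever $T\to+\infty$ and $z-x=T\omega+\mathrm{o}(\sqrt T)$.
\end{theorem}

\begin{theorem}\label{thm4}
Assume $(A_4)$ and $(A_5)$. Let $x\in X$, let $\mu$ be a measure on $X$ with a continuous $\Z^d$-periodic density, and let $a:=\mu([0,1]^d\times M)\,|\{\bar\tau\leqslant1\}|$. There is an almost periodic function $b$ such that
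\begin{equation}\label{eq:main4}
\mu(\mathcal R_T(x))=aT^d+b(T)\,T^{d-1}+\mathrm{o}(T^{d-1})
\end{equation}
as $T\to+\infty$ outside a set of density zero. With $\bar b$ the mean of $b$, and with no exceptional set,
\begin{equation}\label{eq:main5}
\int_0^T\mu(\mathcal R_t(x))\,dt=\frac{a}{d+1}T^{d+1}+\frac{\bar b}{d}\,T^d+\mathrm{o}(T^d).
\end{equation}
If $X=\R^2$, then \eqref{eq:main4} holds with no exceptional set. If moreover $S$ contains no segment of rational direction, then $b$ is constant.
\end{theorem}

The stable norm of a smooth Riemannian two-torus is strictly convex (see \cite{Bangert}, \cite{Mather}). Hence:

\begin{corollary}
For a smooth $\Z^2$-periodic Riemannian metric on $\R^2$, the ball of center $x$ and radius $T$ has area $aT^2+b_xT+\mathrm{o}(T)$ for some constant $b_x$.
\end{corollary}

The proofs rest on four lemmas, in which $(A_1)$--$(A_3)$ are assumed.

\subsection{Some useful lemmas}

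We set $N:=d+3$.

\begin{lemma}[Cutting lemma]\label{lem:cut}
Let $g\in L^1([0,T],\R^{d+1})$ and $\theta\in[0,1]$. There is a union $I$ of at most $N$ subintervals of $[0,T]$ with $|I|=\theta T$ and $\int_Ig=\theta\int_0^Tg$.
\end{lemma}

\begin{proof}
Stromquist and Woodall \cite{SW} proved that, for $n$ nonatomic probability measures on an interval and $\theta\in[0,1]$, some union of at most $n$ intervals has mass $\theta$ for each of them. Apply this to the $N$ probability measures with densities proportional to $1$, $1+|g|$ and $1+|g|+g_i$, where $1\leqslant i\leqslant d+1$.
\end{proof}

The next lemma is the estimate of \cite{Burago} and \cite{TY} in our setting.

\begin{lemma}\label{lem:first}
The limit \eqref{eq:vbar} exists, is independent of $x$ and is convex in $\omega$. For $\omega$ in a bounded set, there is a constant $C_0$ such that:
\begin{itemize}
\item[(i)] for every $p\in\partial\bar v(\omega)$, every arc has shifted cost at least $-C_0$;
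\item[(ii)] $|v(T,x,z)-T\bar v(\omega)|\leqslant C_0$ if $T\geqslant1$ and $\Pi z-\Pi x=T\omega$.
\end{itemize}
\end{lemma}

\begin{proof}
By $(A_1)$ and $(A_3)$, two points at bounded distance are joined by an arc of duration $1$ and bounded cost. We call it a \emph{link}. Fix $o\in X$, and call \emph{loop} an arc of duration at least $1$ from $o$ to a point of $o+\Z^d$. Consider the points $(k/T,c/T)$ such that some loop has duration $T$, displacement $k$ and cost at most $c$. Loops can be repeated and concatenated, so the closure of this set is convex. Its last coordinate is bounded below by $(A_2)$, and it contains points above all of $\Z^d$. It is therefore the epigraph of a finite convex function. We call this function $\bar v$; formula \eqref{eq:vbar} will follow from (ii).

A loop has cost at least $T\bar v(k/T)$, hence nonnegative shifted cost. Any arc, translated by a lattice vector, is completed into a loop by two links. This proves (i), and the lower bound for $v$ in (ii).

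The upper bound follows from compactness when $T\leqslant N+1$. Otherwise put $s=T-N-1$. Take a loop of duration at least $s$, with mean velocity within $1/T$ of $\omega$ and mean cost at most $\bar v(\omega)+1/T$. Lemma \ref{lem:cut}, applied to $g=(\Pi\dot y,f^0(y,u))$, gives $N$ subarcs, some possibly reduced to a point. Their total duration is $s$, their total displacement is within $1$ of $s\omega$, and their total cost is at most $s\bar v(\omega)+1$. Starting from $x$, use a link to reach a lattice translate of the first subarc, follow that subarc, and continue in the same way with the others. We arrive at bounded distance from $z$, and one more link ends at $z$ at time $T$.
\end{proof}

Property (i) says that the problem is dissipative for the supply rate $w$, with a bounded storage function. In general it is not strictly dissipative.

\medskip
From now on we fix $\omega$ and $p\in\partial\bar v(\omega)$, and we set $G:=\R\times\R^d$ and $e:=(1,\omega)\in G$.

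A \emph{broken arc with $m$ pieces} is a list of $m$ arcs, each of duration at least $1$. Suppose that the $i$-th piece goes from $x_i$ to $z_i$. The \emph{size} of the broken arc is $\gamma=(T,r)\in G$, where $T$ is the total duration and $r$ the total displacement. Its \emph{type} is the class of
\[
(x_1,z_1,\dots,x_{m-1},z_{m-1},x_m,z_m-r)\quad\text{in }(X/\Z^d)^{2m}.
\]
Types belong to the compact set $\Sigma_m$ of classes of lists $(a_1,b_1,\dots,a_m,b_m)$ with $\sum_i(\Pi b_i-\Pi a_i)\in\Z^d$. Thus, if the size changes and the type is kept, all endpoints stay fixed modulo $\Z^d$ except the last, which follows the change of displacement.

For $\sigma\in\Sigma_m$ and $\gamma=(T,r)$ with $T\geqslant m$, we define
\[
K(\gamma,\sigma):=\inf\{\text{shifted cost of broken arcs of size }\gamma\text{ and type }\sigma\}.
\]
For $T<m$ we set $K((T,r),\sigma):=K((m,r),\sigma)$. In the case $m=1$, with $r=\Pi z-\Pi x$ and $T\geqslant1$,
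\begin{equation}\label{eq:K1}
K((T,r),\sigma_{x,z})=v(T,x,z)-T\bar v(\omega)-p\cdot(r-T\omega).
\end{equation}
Here $\sigma_{x,z}$ is the class of $(x,z-r)$. It does not change when $z$ is translated.

Let $\Sigma$ be the disjoint union of the $\Sigma_m$. Let $\mathcal C$ be the space of continuous functions on $G\times\Sigma$, with the seminorms
\[
\|F\|_R:=\sup\{|F(\zeta,\sigma)|\ \mid\ |\zeta|\leqslant R,\ \sigma\in\Sigma_m,\ m\leqslant R\}.
\]
It is separable and complete for the distance $\sum_{R\geqslant1}2^{-R}\min(1,\|F-F'\|_R)$. Translates are written $F_\gamma(\zeta,\sigma):=F(\gamma+\zeta,\sigma)$.

\begin{lemma}\label{lem:compact}
\begin{itemize}
\item[(i)] In a broken arc with $m$ pieces and shifted cost at most $B$, every subarc of duration at most $4$ satisfies $\int|\Pi\dot y|\,dt\leqslant C(m,B)$.
\item[(ii)] One has $K\in\mathcal C$, and $\{K_{se}\mid s\geqslant0\}$ is relatively compact in $\mathcal C$.
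\end{itemize}
\end{lemma}

\begin{proof}
(i) The complement of a subarc consists of at most $m+1$ arcs. By Lemma \ref{lem:first}(i), the subarc has shifted cost at most $B+(m+1)C_0$. Moreover $w\geqslant|\Pi f|-C$ by $(A_2)$.

(ii) We show that $K$ is bounded and uniformly continuous on each set $\{T\geqslant m,\ |r-T\omega|\leqslant R\}\times\Sigma_m$. The Arzel\`a--Ascoli theorem then gives the result.

We have $K\geqslant-mC_0$. For an upper bound, take links for the first $m-1$ pieces. The last piece then has duration $T'=T-m+1$ and mean velocity $\omega+\mathrm{O}(1/T')$. Since $\bar v$ is locally Lipschitz, Lemma \ref{lem:first}(ii) allows us to choose it with bounded shifted cost.

Now take a nearly optimal broken arc for $(\gamma,\sigma)$. A small change of $(\gamma,\sigma)$ is realized by comparably small changes of the endpoints and durations of the pieces, the durations remaining at least $1$. If a piece has duration at most $4$, we replace it by a nearly optimal arc for the new data. If it is longer, we replace only its first two and its last two units of time. By (i), the data of the replaced subarcs lie in a fixed compact set modulo $\Z^d$, near which $v$ is uniformly continuous. The increase of the shifted cost is therefore uniformly small. Exchanging the roles of the two data proves uniform continuity.
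\end{proof}

The following lemma is the key point. It says that the effect of a change of size $\ell$ on a large problem is controlled by its effect on any smaller problem with the same mean velocity.

\begin{lemma}[Exchange lemma]\label{lem:exch}
For all $m$ and $B$ there is $R=R(m,B)\geqslant m$ with the following property. Let $\gamma,\ell\in G$, $\sigma\in\Sigma_m$ and $\theta\in[0,1]$. If $K(\gamma,\sigma)\leqslant B$, and if the time components of $\theta\gamma$ and $\theta\gamma+\ell$ are at least $2R$, then
\begin{equation}\label{eq:exch}
K(\gamma+\ell,\sigma)\leqslant K(\gamma,\sigma)+\|K_{\theta\gamma+\ell}-K_{\theta\gamma}\|_R.
\end{equation}
\end{lemma}

\begin{proof}
Let $\gamma=(T,r)$ and $\eta\in(0,1)$. Take a broken arc of size $\gamma$ and type $\sigma$ with shifted cost at most $K(\gamma,\sigma)+\eta$. Place the time intervals of its pieces end to end so as to form $[0,T]$. Divide each piece into closed \emph{cells} of duration between $1$ and $2$.

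By Lemma \ref{lem:cut}, some union $I$ of at most $N$ intervals carries duration $\theta T$ and displacement $\theta r$. Let $I'$ be the union of the cells that meet $I$ and of the last cell of $[0,T]$. The set $I'\setminus I$ is covered by $4N+1$ cells. By Lemma \ref{lem:compact}(i), the duration and displacement carried by $I'$ are $\theta\gamma+\zeta$ with $|\zeta|\leqslant R$, where $R$ depends only on $m$ and $B$. We may take $R\geqslant N+m$.

Split the components of $I'$ at the $m-1$ junctions between pieces. This gives at most $N+m$ subarcs, each of duration at least $1$. They form a broken arc of size $\theta\gamma+\zeta$ and of some type $\sigma'$. Its shifted cost is at least $K(\theta\gamma+\zeta,\sigma')$, and its last endpoint is the last endpoint of the original broken arc.

The time component of $\theta\gamma+\zeta+\ell$ is at least $R$. Hence there is a broken arc of this size and of type $\sigma'$, with shifted cost at most $K(\theta\gamma+\zeta+\ell,\sigma')+\eta$. Substitute its pieces for the subarcs just selected. All endpoints agree modulo $\Z^d$, except the last one, which is moved by the space component of $\ell$. After lattice translations, the new pieces and the unselected cells therefore fit together into $m$ arcs, each of duration at least $1$. These form a broken arc of size $\gamma+\ell$ and type $\sigma$. Its shifted cost is at most
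\[
K(\gamma,\sigma)-K(\theta\gamma+\zeta,\sigma')+K(\theta\gamma+\zeta+\ell,\sigma')+2\eta.
\]
This is at most the right-hand side of \eqref{eq:exch} plus $2\eta$, and $\eta$ is arbitrary.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}

\begin{proof}
Step 1 uses the exchange lemma. Steps 2 and 3 are the argument behind Fr\'echet's criterion for asymptotic almost periodicity \cite{Frechet}.

\medskip
\noindent$\triangleright$ \textbf{Step 1}: For every $R$ there are $R'$ and $s_0$ such that
\begin{equation}\label{eq:nonexp}
\|K_{(s'+t)e}-K_{(s+t)e}\|_R\leqslant\|K_{s'e}-K_{se}\|_{R'}\qquad\text{for all }s,s'\geqslant s_0,\ t\geqslant0.
\end{equation}
Indeed, let $B=\sup_{s\geqslant0}\|K_{se}\|_R$ and $R_1=\max_{m\leqslant R}R(m,B)$. Put $s_0=2R_1$ and $R'=R_1+R(1+|e|)$. For $t\leqslant R$, inequality \eqref{eq:nonexp} follows from the definition of the seminorms. For $t\geqslant R$ and $|\zeta|\leqslant R$, the vector $\gamma=(s+t)e+\zeta$ has time component $T\geqslant s$. With $\theta=s/T$ we have
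\[
|\theta\gamma-se|=\theta\,|\gamma-Te|\leqslant R(1+|e|).
\]
Apply Lemma \ref{lem:exch} with $\ell=(s'-s)e$, and then exchange $s$ and $s'$. This gives \eqref{eq:nonexp}.

\medskip
\noindent$\triangleright$ \textbf{Step 2}: By Lemma \ref{lem:compact}, we can choose $s_j\to+\infty$ such that $K_{s_je}$ converges and $h_j:=s_{j+1}-s_j\to+\infty$. By \eqref{eq:nonexp}, for every $R$,
\[
\sup_{t\geqslant s_j}\|K_{(h_j+t)e}-K_{te}\|_R\longrightarrow0.
\]
Along a subsequence, $K_{h_je}$ converges to some $V\in\mathcal C$. Applying \eqref{eq:nonexp} with $s=h_j$ and $s'=h_i\to+\infty$, we get
\[
\sup_{t\geqslant0}\|K_{(h_j+t)e}-V_{te}\|_R\longrightarrow0.
\]
Combining the two estimates, we obtain
\begin{equation}\label{eq:conv}
V=\lim_{j\to\infty}K_{h_je},\qquad K_{te}-V_{te}\longrightarrow0\ \text{ in }\mathcal C\text{ as }t\to+\infty.
\end{equation}

\medskip
\noindent$\triangleright$ \textbf{Step 3}: Fix $R$ and $\eta>0$. By compactness there are $t_1,\dots,t_n\geqslant s_0$ such that every $s\geqslant s_0$ satisfies $\|K_{se}-K_{t_ie}\|_{R'}\leqslant\eta$ for some $i$. Put $h=s-t_i$. By \eqref{eq:nonexp}, $\|K_{(t+h)e}-K_{te}\|_R\leqslant\eta$ for all $t\geqslant t_i$. Replacing $t$ by $t+h_j$ and letting $j\to\infty$ gives
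\[
\|V_{(t+h)e}-V_{te}\|_R\leqslant\eta\qquad\text{for all }t\in\R.
\]
These numbers $h$ and their opposites form a relatively dense set. By \eqref{eq:K1} and \eqref{eq:conv}, the theorem holds with
\[
A_\omega(T,x,z):=V\big(Te+(0,\Pi z-\Pi x),\sigma_{x,z}\big)+p\cdot(\Pi z-\Pi x).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}
To compare different velocities we use the function
\[
E((T,r),\sigma):=K((T,r),\sigma)-T\Big[\bar v\Big(\frac rT\Big)-\bar v(\omega)-p\cdot\Big(\frac rT-\omega\Big)\Big],\qquad T\geqslant m,
\]
extended to $T<m$ in the same way as $K$. It is the infimum of the unshifted costs minus $T\bar v(r/T)$. Hence $E\in\mathcal C$ does not depend on $\omega$ or $p$.

Fix a countable dense subset of $\mathcal C$. Let $\mathcal U$ range over the finite unions of closed balls with rational radii and centers in this subset. For $n\in\mathbb N$, the set
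\[
Z(\mathcal U,n):=\{\omega'\in\R^d\mid E_{t(1,\omega')}\in\mathcal U\text{ for all }t\geqslant n\}
\]
is closed. Call $\omega$ \emph{regular} if $\bar v$ has a second order Taylor expansion at $\omega$, and if $\omega$ is a density point of each of the countably many sets $Z(\mathcal U,n)$ that contain it. By the theorems of Alexandrov and Lebesgue, almost every $\omega$ is regular. We fix such an $\omega$.

A sequence $\gamma_j=(T_j,r_j)$ is called \emph{narrow} if $T_j\to+\infty$ and $r_j-T_j\omega=\mathrm{o}(\sqrt{T_j})$. By the Taylor expansion of $\bar v$,
\begin{equation}\label{eq:EK}
K_{\gamma_j}-E_{\gamma_j}\longrightarrow0\quad\text{for every narrow sequence.}
\end{equation}
Let $\mathcal L$ be the set of limit points of $K_{te}$ as $t\to+\infty$. It is compact and contains $V$. By \eqref{eq:conv} and \eqref{eq:EK}, it is also the set of limit points of $V_{te}$ and of $E_{te}$. Cover $\mathcal L$ by the interiors of finitely many small balls. Regularity then gives, for each $\eta>0$, a set $Z_\eta$ of density one at $\omega$ and a number $n_\eta$ such that
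\begin{equation}\label{eq:dense}
\dist(E_{(T,r)},\mathcal L)\leqslant\eta\qquad\text{if }T\geqslant n_\eta\text{ and }r/T\in Z_\eta.
\end{equation}

\medskip
\noindent$\triangleright$ \textbf{Step 1}: \emph{$\mathcal L$ is invariant under all translations of $G$.}
Let $F=\lim E_{t_je}\in\mathcal L$ and $\zeta\in G$. The mean velocity of $t_je+\zeta$ is $\omega+\mathrm{O}(1/t_j)$. Since $Z_\eta$ has density one at $\omega$, this velocity is within $\mathrm{o}(1/t_j)$ of $Z_\eta$. So there are $\zeta_j\to\zeta$ such that \eqref{eq:dense} applies to $t_je+\zeta_j$. As $E_{t_je+\zeta_j}\to F_\zeta$ and $\eta$ is arbitrary, $F_\zeta\in\mathcal L$.

\medskip
\noindent$\triangleright$ \textbf{Step 2}: \emph{$V$ is almost periodic on $G$.}
Passing to the limit in \eqref{eq:nonexp} gives $\|F_{te}-F'_{te}\|_R\leqslant\|F-F'\|_{R'}$ for $F,F'\in\mathcal L$ and $t\geqslant0$. Let $\zeta\in G$. By Step 1, $V_\zeta=\lim V_{t_je}$ for some $t_j\to+\infty$. Hence $F_\zeta=\lim F_{t_je}$ for every translate $F$ of $V$. The translates of $V$ form a dense subset of $\mathcal L$, so we obtain
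\begin{equation}\label{eq:unif}
\sup_{\zeta\in G}\|F_\zeta-F'_\zeta\|_R\leqslant\|F-F'\|_{R'}\qquad\text{for all }F,F'\in\mathcal L.
\end{equation}
Thus convergence in the compact set $\mathcal L$ is uniform on each $G\times\Sigma_m$. It follows that $V$ is almost periodic on $G$, uniformly on each $\Sigma_m$. Moreover, for fixed $\sigma$, the functions $F(\cdot,\sigma)$ with $F\in\mathcal L$ are almost periodic and all have the same mean. By Remark \ref{rem:ap},
\begin{equation}\label{eq:order}
F,F'\in\mathcal L\ \text{ and }\ F'\leqslant F\quad\Longrightarrow\quad F'=F.
\end{equation}

\medskip
\noindent$\triangleright$ \textbf{Step 3}: \emph{Lower bound.}
Let $\gamma_j$ be narrow, let $\sigma_j\in\Sigma_m$, and suppose that $K(\gamma_j,\sigma_j)\leqslant B$. We claim that
\begin{equation}\label{eq:lower}
V(\gamma_j,\sigma_j)\leqslant K(\gamma_j,\sigma_j)+\mathrm{o}(1).
\end{equation}
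Let $R=R(m,B)$, fix $s\geqslant2R$ and put $\theta_j=s/T_j$. For large $j$ we have $|\theta_j\gamma_j-se|\leqslant1$. Apply Lemma \ref{lem:exch} with $\ell=h_ie$ and let $i\to\infty$. This gives
\[
V(\gamma_j,\sigma_j)\leqslant K(\gamma_j,\sigma_j)+\|V_{se}-K_{se}\|_{R+1}.
\]
The last term tends to zero as $s\to+\infty$, by \eqref{eq:conv}. This proves \eqref{eq:lower}.

Call a narrow sequence \emph{good} if $\dist(E_{\gamma_j},\mathcal L)\to0$. For a good sequence, every limit point $(F,F')$ of $(K_{\gamma_j},V_{\gamma_j})$ lies in $\mathcal L\times\mathcal L$. It satisfies $F'\leqslant F$, by \eqref{eq:lower} applied to the sequences $\gamma_j+\zeta$. By \eqref{eq:order} and compactness,
\begin{equation}\label{eq:good}
K_{\gamma_j}-V_{\gamma_j}\longrightarrow0\quad\text{for every good sequence.}
\end{equation}

\medskip
\noindent$\triangleright$ \textbf{Step 4}: \emph{Upper bound.}
Let $\gamma_j=T_j(1,\omega_j)$ be any narrow sequence. We first write it as a sum of two good sequences. Put $\rho_j=|\omega_j-\omega|+1/T_j$. For each $\eta$ and large $j$, the set $Z_\eta$ fills more than half of the ball of center $\omega_j$ and radius $\rho_j$. It therefore contains two points $\omega_j^\pm$ of this ball with midpoint $\omega_j$. Let $\eta$ tend to zero slowly with $j$. By \eqref{eq:dense}, the sequences $\gamma_j^\pm:=\frac12T_j(1,\omega_j^\pm)$ are good, and $\gamma_j=\gamma_j^++\gamma_j^-$.

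It suffices to argue along a subsequence. By \eqref{eq:good}, we may assume that $K_{\gamma_j^-}$ and $V_{\gamma_j^-}$ converge to the same $F\in\mathcal L$. Let $B=1+\sup_{G\times\Sigma_1}V$, $R=R(1,B)$ and $\eta>0$. By the definition of $\mathcal L$, \eqref{eq:conv} and \eqref{eq:unif}, there is $s\geqslant2R$ such that
\[
\|K_{se}-F\|_{R+1}\leqslant\eta,\qquad|V_{se}-F|\leqslant\eta\ \text{ on }G\times\Sigma_1.
\]
Apply Lemma \ref{lem:exch} with
\[
\gamma=\gamma_j^++se,\qquad\ell=\gamma_j^--se,\qquad\theta=\frac{s}{s+T_j/2}.
\]
Its hypotheses hold for large $j$ by \eqref{eq:good}, and $\theta\gamma\to se$. Uniformly in $\sigma\in\Sigma_1$, we get
\begin{align*}
K(\gamma_j,\sigma)&\leqslant K(\gamma_j^++se,\sigma)+\|K_{\gamma_j^-}-K_{se}\|_{R+1}\\
&\leqslant V_{se}(\gamma_j^+,\sigma)+\eta+\mathrm{o}(1)\\
&\leqslant F(\gamma_j^+,\sigma)+2\eta+\mathrm{o}(1)
=V(\gamma_j,\sigma)+2\eta+\mathrm{o}(1).
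\end{align*}
The last equality uses the uniform convergence of $V_{\gamma_j^-}$ to $F$ on $G\times\Sigma_1$.

\medskip
\noindent$\triangleright$ \textbf{Conclusion}: By Steps 3 and 4 and \eqref{eq:EK}, $E(\gamma_j,\sigma)-V(\gamma_j,\sigma)\to0$ uniformly on $\Sigma_1$ for every narrow sequence. This is \eqref{eq:main2}, with $V_\omega(T,x,z):=V((T,\Pi z-\Pi x),\sigma_{x,z})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

We combine Theorem \ref{thm2} with the classical device of switching between two minimizers at a point where they cross (see \cite{Hedlund}, \cite{Bangert}).

\begin{proof}
For $\nu$-almost every $\omega\in S$, some multiple $c\,\omega$ with $c>0$ is regular for the problem \eqref{eq:energy}. Then \eqref{eq:main2} reads $\tau^2-\bar\tau^2=T(V_{c\omega}+\mathrm{o}(1))$, and $\tau+\bar\tau\sim2cT$. Hence $\tau-\bar\tau=V_{c\omega}/(2c)+\mathrm{o}(1)$. The left-hand side does not depend on $T$. So, for fixed $s,x,z$, the almost periodic function
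\[
T\mapsto V_{c\omega}(T+s,x,z+Tc\omega)-V_{c\omega}(T,x,z+Tc\omega)
\]
tends to zero, and therefore vanishes. Thus $U:=V_{c\omega}/(2c)$ depends only on $(x,z)$. It remains to separate the variables in $U$.

Let $q$ be the gradient of $\bar\tau$ at $\omega$, so that $q\cdot\omega=1$ and $q\cdot\xi\leqslant\bar\tau(\xi)$ for all $\xi$. For fixed $x,z$,
\begin{equation}\label{eq:tube}
\tau(x,z+T\omega)=T+q\cdot(z-x)+U(x,z+T\omega)+\mathrm{o}(1).
\end{equation}

Fix $x,z,x',z'$, and let $k\in\Z^2$ satisfy $|q\cdot k|\leqslant1$. Consider nearly time-optimal trajectories from $x$ to $z+k+T\omega$ and from $x'+k$ to $z'+T\omega$. In what follows, $T$ is large depending on $k$, while the constants depend neither on $k$ nor on $T$. Let $y:[0,t_1]\to\R^2$ be either trajectory. By \eqref{eq:tube}, $t_1\leqslant q\cdot(y(t_1)-y(0))+C$. By \eqref{eq:taubound}, $q\cdot(y(t')-y(t))\leqslant t'-t+C$ for $t\leqslant t'$. Therefore
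\begin{equation}\label{eq:mono}
t\leqslant q\cdot(y(t)-y(0))+2C,\qquad t_1-t\leqslant q\cdot(y(t_1)-y(t))+2C.
\end{equation}
Let $H=2+\max(|q\cdot x|,|q\cdot x'|,|q\cdot z|,|q\cdot z'|)$. Each trajectory contains a subarc that lies in the strip $\{H\leqslant q\cdot y\leqslant T-H\}$ and joins its two sides. By \eqref{eq:mono} and the bound on the speed, the ends of this subarc are at bounded distance from the ends of the trajectory. The vector from the first subarc to the second is thus $k+\mathrm{O}(1)$ on the lower side of the strip and $-k+\mathrm{O}(1)$ on the upper side. If $|k|$ is large, the two subarcs must meet. Switching trajectories at a common point gives
\[
\tau(x,z'+T\omega)+\tau(x'+k,z+k+T\omega)\leqslant\tau(x,z+k+T\omega)+\tau(x'+k,z'+T\omega).
\]
Insert \eqref{eq:tube}. The linear terms cancel. Let $T\to+\infty$ along a sequence for which $U(\cdot,\cdot+T\omega)\to U$. We obtain
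\begin{equation}\label{eq:monge}
U(x,z')+U(x',z)\leqslant U(x,z+k)+U(x',z'-k).
\end{equation}
Infinitely many $k\in\Z^2$ satisfy $|q\cdot k|\leqslant1/2$, and along some sequence of them the translates $U(\cdot,\cdot+k)$ converge uniformly. Taking differences, we find arbitrarily large $k$ with $|q\cdot k|\leqslant1$ for which $U(\cdot,\cdot\pm k)$ is arbitrarily close to $U$. Then \eqref{eq:monge} yields
\[
U(x,z')+U(x',z)\leqslant U(x,z)+U(x',z').
\]
Exchanging $z$ and $z'$ gives equality. Hence $U(x,z)=v_f(x)+v_b(z)$, with $v_f$ and $v_b$ bounded and continuous. For $k\in\Z^2$, the identity $U(x+k,z+k)=U(x,z)$ shows that $v_f(\cdot+k)-v_f$ is constant. This constant is zero because $v_f$ is bounded. So $v_f$ and $v_b$ are periodic.
\end{proof}

\begin{remark}
By \eqref{eq:tube}, $v_f(x)-v_f(x')$ is the limit of $\tau(x,T\omega)-\tau(x',T\omega)+q\cdot(x-x')$ as $T\to+\infty$. Thus $v_f$ is the relative value of a forward problem in infinite horizon, as in \eqref{eq:ATZ}, and $v_b$ is its backward analogue. For smooth Riemannian metrics they are, up to linear terms, the Busemann functions studied in \cite{Bangert}.
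\end{remark}

\subsection{Proof of Theorem \ref{thm4}}

\begin{proof}
We may assume $\Pi x=0$. Let $\varrho$ be the density of $\mu$, let $Q=[0,1]^d\times M$, and set
\[
\beta(T):=T^{1-d}\big(\mu(\mathcal R_T(x))-aT^d\big).
\]

\medskip
\noindent$\triangleright$ \textbf{Step 1}: \emph{Thin shells are negligible.} We claim that
\begin{equation}\label{eq:shell}
\lim_{h\to0}\ \limsup_{T\to+\infty}\ T^{1-d}\mu\{|\tau(x,\cdot)-T|\leqslant h\}=0.
\end{equation}
By \eqref{eq:taubound}, such a shell meets $\mathrm{O}(T^{d-1})$ lattice translates of $Q$. If \eqref{eq:shell} fails, there are therefore $c>0$, $T_j\to+\infty$, $k_j\in\Z^d$ and $\eta_j\to0$ such that the functions $g_j:=\tau(x,\cdot+k_j)-T_j$ satisfy $\mu(Q\cap\{|g_j|\leqslant\eta_j\})\geqslant c$. These functions are $1$-Lipschitz for the distance $\delta$. A subsequence converges locally uniformly to some $g$, and $\mu\{g=0\}\geqslant c$.

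Let $g(z)=0$ and $s>0$. Go back for a time $s$ along a nearly optimal trajectory from $x$ to $z+k_j$, translate by $-k_j$, and pass to the limit. This gives a point $z'$ with $\delta(z,z')\leqslant Ls$ and $g(z')\leqslant-s$. The open $\delta$-ball of center $z'$ and radius $s$ does not meet $\{g=0\}$. By doubling, $z$ is not a density point of $\{g=0\}$. This contradicts the density theorem for doubling measures.

\medskip
\noindent$\triangleright$ \textbf{Step 2}: \emph{Reduction to rays.}
Let $h\in(0,1)$. Let $\chi:\R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,-h]$ and to $0$ on $[h,+\infty)$. Define $\beta_h$ like $\beta$, with $\int\chi(\tau(x,z)-T)\,d\mu(z)$ in place of $\mu(\mathcal R_T(x))$. By \eqref{eq:shell}, $\limsup_T|\beta-\beta_h|\to0$ as $h\to0$.

Solving the Poisson equation on the torus, we write
\[
\int_M\varrho(\xi,\vartheta)\,d\vartheta=\mu(Q)+\operatorname{div}Y(\xi),
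\]
with $Y$ continuous and periodic. Write the outward vector area element of $S$ as $n(\omega)\,d\nu(\omega)$, where $n$ is bounded and Borel. The divergence theorem gives
\[
\mu\{\bar\tau\circ\Pi\leqslant T\}=aT^d+T^{d-1}\int_SY(T\omega)\cdot n(\omega)\,d\nu(\omega).
\]
By \eqref{eq:taubound}, $\chi(\tau(x,z)-T)$ differs from the indicator function of $\{\bar\tau\circ\Pi\leqslant T\}$ only where $|\bar\tau(\Pi z)-T|\leqslant C$. In polar coordinates we obtain
\[
\beta_h(T)=\int_S\Phi(T,\omega)\,d\nu(\omega)+\mathrm{o}(1),
\]
where, with $z=((T+s)\omega,\vartheta)$,
\[
\Phi(T,\omega):=Y(T\omega)\cdot n(\omega)+\int_M\int_{-C}^{C}\big[\chi(\tau(x,z)-T)-\mathbf 1_{s\leqslant0}\big]\varrho(z)\,ds\,d\vartheta.
\]
The function $\Phi$ is bounded, Borel, and continuous in $T$. By Theorem \ref{thm1} and \eqref{eq:energy}, for every $\omega\in S$,
\[
\tau(x,(t\omega,\vartheta))=t+\tfrac12A_\omega(t,x,(0,\vartheta))+\mathrm{o}(1)
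\]
uniformly in $\vartheta$. Hence each $\Phi(\cdot,\omega)$ is an almost periodic function plus $\mathrm{o}(1)$.

\medskip
\noindent$\triangleright$ \textbf{Step 3}: \emph{Integration over the directions.}
Let $\eta>0$. For each $\omega$ there is a trigonometric polynomial $P_\omega$ with
\begin{equation}\label{eq:poly}
\limsup_{T\to+\infty}|\Phi(T,\omega)-P_\omega(T)|\leqslant\eta.
\end{equation}
This is a Borel condition on $\omega$ and on the list of coefficients and frequencies. A Borel relation with nonempty sections has a universally measurable selection (the Jankov--von Neumann theorem, \cite[Theorem 18.1]{Kechris}). So $P_\omega$ can be chosen $\nu$-measurably. Outside a set of $\nu$-measure at most $\eta$, the sum of the moduli of its coefficients is bounded. The integral of $P_\omega(T)$ over the remaining directions then has the form
\[
\widehat\kappa(T)=\int_\R\exp(2\pi i\lambda T)\,d\kappa(\lambda),
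\]
with $\kappa$ a finite complex measure. By Fatou's lemma, $\limsup_T|\beta_h-\widehat\kappa|\leqslant C\eta$. Letting $h$ and $\eta$ tend to zero, we find finite complex measures $\kappa_j$ such that
\[
\varepsilon_j:=\limsup_{T\to+\infty}|\beta(T)-\widehat\kappa_j(T)|\longrightarrow0.
\]
Let $b_j$ be the Fourier transform of the atomic part of $\kappa_j$. It is almost periodic. By Wiener's lemma, $|\widehat\kappa_j-b_j|^2$ has mean zero, so $\widehat\kappa_j-b_j$ tends to zero along a set of density one. Remark \ref{rem:ap} gives $\sup|b_i-b_j|\leqslant\varepsilon_i+\varepsilon_j$. Thus $b_j$ converges uniformly to an almost periodic function $b$, and
\[
\frac1T\int_1^T|\beta(t)-b(t)|\,dt\longrightarrow0.
\]
This gives \eqref{eq:main4} outside a set of density zero and, after an integration by parts, \eqref{eq:main5}.

\medskip
\noindent$\triangleright$ \textbf{Step 4}: \emph{The plane.}
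Let $X=\R^2$. By Theorem \ref{thm3}, for almost every $\omega$ we have $\Phi(T,\omega)=\varphi_\omega(T\omega)+\mathrm{o}(1)$, with $\varphi_\omega$ continuous and $\Z^2$-periodic. So in \eqref{eq:poly} we may take
\[
P_\omega(T)=\sum_{k\in\Z^2}c_k(\omega)\exp(2\pi iT\,k\cdot\omega).
\]
Let $k\neq0$. Away from the two faces on which $k\cdot\omega$ is extremal, the convex curve $S$ consists of two locally Lipschitz graphs over the coordinate $k\cdot\omega$. The image of $\nu$ under $\omega\mapsto k\cdot\omega$ is therefore absolutely continuous, apart from atoms that come from segments of $S$ orthogonal to $k$. Hence $\kappa_j$ has no singular continuous part, and $\widehat\kappa_j-b_j\to0$ by the Riemann--Lebesgue lemma. It follows that $\beta-b\to0$. If $S$ has no segment of rational direction, only $k=0$ produces an atom. Then every $b_j$ is constant, and so is $b$.
\end{proof}

\subsection{Sharpness}

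\begin{remark}[Dimension three]
The following variants of Hedlund's example \cite{Hedlund} show that the second term need not be a function of the endpoints modulo $\Z^d$.

In $\R^3/\Z^3$, choose three simple closed Lipschitz curves, parametrized by the first coordinate, that meet only at one point $x$ and have classes $(2,0,0)$, $(2,1,0)$ and $(2,0,1)$. Let $\psi\geqslant0$ be smooth and periodic, and vanish exactly on the lift of their union. Consider
\[
\dot y=\frac{u}{1+\psi(y)},\qquad u\in[-1,1]\times[-C,C]^2,
\]
with $C$ so large that the three curves are trajectories. Let $k\in\Z^3$ lie in the cone spanned by the three classes. If $k_1$ is even, then $\tau(x,x+k)=k_1$, so $\bar\tau(\xi)=\xi_1$ on this cone. If $k_1$ is odd, then $x$ and $x+k$ lie in different components of $\{\psi=0\}$. The two components are at positive distance, so $\tau(x,x+k)\geqslant k_1+c$ with $c>0$ independent of $k$. Thus \eqref{eq:main3} fails on an open set of directions.

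Oscillations also occur for smooth Riemannian metrics. Let $\Gamma(t)=(t,\frac14\cos\pi t,\frac14\sin\pi t)$. Let $Y$ be a smooth periodic vector field with first component $1$, tangent to $\Gamma$. Declare $Y,\partial_2,\partial_3$ orthonormal, and multiply lengths by $1+\psi$, where $\psi\geqslant0$ is smooth, periodic and vanishes exactly on $\Gamma+\Z^3$. For $x=\Gamma(0)$ and $n\in\mathbb N$, the same argument shows that $\dist(x,x+(n,0,0))-n$ is zero for even $n$ and at least $c>0$ for odd $n$.
\end{remark}

\begin{remark}[Frequencies, the scale $\sqrt T$ and exceptional times]
Let $X=\R^2\times\R/\Z$. Let $\lambda:\R^2\to\R$ be positively homogeneous of degree one, and smooth with small $C^2$ norm on the unit circle. The functions $|\xi|\pm\lambda(\xi)$ are then convex. Hence
\[
\Omega:=\{(\xi,\vartheta)\in\R^3\mid|\xi|+|\vartheta-\lambda(\xi)|\leqslant1\}
\]
is a compact convex neighborhood of $0$. The system $\dot y=u\in\Omega$ satisfies $(A_4)$ and $(A_5)$, and
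\[
\tau(0,(\xi,\vartheta))=|\xi|+\dist(\vartheta-\lambda(\xi),\Z).
\]
Along the ray of a unit vector $\omega$, the second term has frequency $\lambda(\omega)$, which need not be related to the lattice.

Take first $\lambda(\xi)=\varepsilon|\xi|$. At $\xi=T\omega+s\sqrt T\,\omega^\perp$ we have $\lambda(\xi)=\varepsilon\,\omega\cdot\xi+\varepsilon s^2/2+\mathrm{o}(1)$. Hence, whatever the direction, $\mathrm{o}(\sqrt T)$ cannot be replaced by $\mathrm{O}(\sqrt T)$ in Theorem \ref{thm2}.

Next, for a general $\lambda$, take the density $\varrho=1+\cos2\pi\vartheta$. Polar coordinates and the substitution $\vartheta\mapsto\vartheta+\lambda(\xi)$ give
\begin{equation}\label{eq:ex}
\beta(T)=-\frac\pi2+\operatorname{Re}\int_{|\omega|=1}c(\lambda(\omega))\exp(2\pi iT\lambda(\omega))\,d\omega+\mathrm{o}(1),
\end{equation}
where
\[
c(l)=-\int_{-1/2}^{1/2}\int_0^{|\vartheta|}\exp(2\pi i(\vartheta-sl))\,ds\,d\vartheta,\qquad c(0)=\frac1{\pi^2}.
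\]
On an arc of the circle of length $1$, build a Cantor set of positive measure by removing middle intervals of length $4^{-j}$ at step $j\geqslant1$. At the point with binary address $(a_j)$, set $\lambda=\varepsilon\sum_ja_j2^{-j^2}$. On each complementary arc of the circle, interpolate by an affine copy of a fixed smooth step function that is flat at its ends and has nonzero derivative inside. Since $2^{-j^2}$ decays faster than every power of $4^{-j}$, the function $\lambda$ is smooth, and it is small with $\varepsilon$.

The image of arc length under $\lambda$ has no atom. By Wiener's lemma, the function $b$ of Theorem \ref{thm4} is the constant $-\pi/2$. Now let $T_j=2^{j^2}/\varepsilon$. On the Cantor set, $\exp(2\pi iT_j\lambda)\to1$ uniformly. The contribution of the complement to \eqref{eq:ex} tends to zero by the Riemann--Lebesgue lemma. For small $\varepsilon$ we conclude that $\lim_j\beta(T_j)>-\pi/2$. So the exceptional set in \eqref{eq:main4} cannot be removed in general.
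\end{remark}

\section{Conclusions}

For periodic optimal control problems with a superlinear cost and a finite continuous value function, the value between endpoints that move apart at any given velocity has a two-term expansion. The second term is almost periodic. For minimum time problems in the plane it reduces, in almost every direction, to a forward cost plus a backward cost. Our arguments rely on compactness and give no rate for the remainders. We do not know whether frequencies unrelated to the lattice, or exceptional radii in \eqref{eq:main4}, occur for smooth Riemannian metrics on tori of dimension at least three.

\end{document}
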